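\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hV}{\widehat V}
\newcommand{\tV}{\widetilde V}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Finite-sample optimality of the total least squares estimator\\
in the Gaussian errors-in-variables regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear errors-in-variables regression with $n$ regressors, $d$ responses and
$m$ observations is studied for independent Gaussian errors with a common
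nonsingular covariance matrix, known up to a factor. Accuracy is measured by the
canonical angles between the fitted and the true subspace in whitened
coordinates. For nonrandom regressors, $m>n+d$, and a family of losses containing
the sum of the squared sines, we prove that the total least squares estimator has
the smallest risk among orthogonally equivariant estimators. Hence it is exactly
minimax over every class of true data matrices defined by singular values. In the
same setting, widening the gaps between the singular values never increases its
risk. Thus, given a lower bound on the smallest nonzero singular value, the
perfectly conditioned matrix is the least favorable one. The estimator is
admissible for every nontrivial bounded monotone function of the angles, in
particular for every unitarily invariant norm of their sines. For centered
Gaussian regressors and one response, its angle with the true hyperplane is
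stochastically the smallest among equivariant estimators.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let the vectors $a_i\in\R^n$ and $b_i\in\R^d$ be observed, where
\begin{equation}\label{eq:model}
a_i=a_i^0+\tilde a_i,\qquad b_i=X_0^\top a_i^0+\tilde b_i,\qquad i=1,\dots,m.
\end{equation}
Neither the true regressors $a_i^0$ nor the errors $\tilde a_i$, $\tilde b_i$ are
available, and the $n\times d$ matrix $X_0$ has to be estimated. It is the same
thing to estimate the subspace
\[
V_0=\{(a,b): b=X_0^\top a\}\subset\R^{n+d},
\]
which carries the true points. The \emph{total least squares} (TLS) estimator is
the $n$-dimensional subspace with the least sum of squared distances to the
observed points \cite{VHV}.

The statistical theory of this estimator is mostly asymptotic. For consistency,
see Gleser \cite{Gleser}, Kukush and Van Huffel \cite{KVH}, and Shklyar
\cite{Shk11,Shk18}; for asymptotic normality, see \cite{Gleser,KT}. Put
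$A_0=[a_1^0,\dots,a_m^0]^\top$. Shklyar proved that, for errors with bounded
fourth moments, the condition $m^{-1/2}\lambda_{\min}(A_0^\top A_0)\to\infty$
gives consistency however fast the largest eigenvalue grows. He also showed that
the TLS correction of the data is minimal in every unitarily invariant norm.

These results raise three questions. Can another estimator be more accurate than
TLS for a given sample size? Is a large condition number harmless only in the
limit? Does optimality in every unitarily invariant norm have a statistical
counterpart? For ordinary least squares, the first question is settled by the
Gauss--Markov and Hunt--Stein theorems. For TLS with nonrandom regressors, the only
exact answers I know concern $n=1$, where a straight line is fitted
\cite{ASZ,Chamberlain}.

We obtain the following answers for Gaussian errors and arbitrary $n$ and $d$.
\begin{enumerate}
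\item Let the regressors be nonrandom, let $m>n+d$, and let the loss be the sum of
the squared sines of the canonical angles, or any other loss of the form
\eqref{eq:multi} below. Then TLS is the best equivariant estimator, whatever the
singular values of the true data matrix are. It is minimax over each class
described by these singular values.
\item In the same setting, the risk of TLS is a nonincreasing function of every
gap between the singular values. In particular, raising the largest one cannot
hurt. This identifies the least favorable design, and the minimax risk becomes the
risk of TLS at one explicit matrix.
\item TLS is admissible for every unitarily invariant norm of the sines. For
centered Gaussian regressors, the product of the cosines is stochastically the
largest among equivariant estimators. If the true points are moreover isotropic in
$V_0$, the whole vector of angles is stochastically the smallest.
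\end{enumerate}
The first answer also holds for principal components of a centered Gaussian sample
with any nonsingular covariance matrix that has the relevant eigenvalue gap.

Section~\ref{sec:model} fixes the models and the losses. Earlier work is reviewed
in Section~\ref{sec:known}. The theorems are stated in Section~\ref{sec:main}, and
Section~\ref{sec:sketch} outlines why they hold. Sections~\ref{sec:classical}
and~\ref{sec:aux} contain the quoted results and the auxiliary statements.
Complete proofs are given in the appendix (Section~\ref{sec:proofs}).

\subsection*{Notations}
Throughout, $n,d\ge1$, $p=n+d$ and $r=\min(n,d)$. Singular values $\sigma_i(M)$
and eigenvalues $\lambda_i(M)$ are both numbered in descending order. The
submatrix of $M$ with rows $I$ and columns $J$ is $M[I,J]$. Diagonal matrices may
be rectangular. A \emph{Haar matrix} is a uniformly distributed orthogonal matrix.

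The orthogonal projector onto a subspace $V$ is $P_V$. For $n$-dimensional
subspaces $V,W\subset\R^p$, the canonical angles are
$\pi/2\ge\theta_1\ge\dots\ge\theta_n\ge0$. Their cosines are the $n$ largest
singular values of $P_VP_W$, and $\theta_i=0$ for $i>r$.

The family of $n$-element subsets of $\{1,\dots,p\}$ is $\mathcal J$, and
$K=\{1,\dots,n\}$. For $J\in\mathcal J$, $E_J$ is the coordinate subspace with
indices $J$, and $J^{ij}$ is the image of $J$ under the transposition of $i$
and~$j$.

\section{The model and the estimator}\label{sec:model}

\subsection{Statistical model}
Arrange the observed points, the true points and the errors in the rows of
$m\times p$ matrices:
\[
C=C_0+\widetilde C .
\]
It is always assumed that $m\ge n$ and that
\begin{equation}\label{eq:gauss}
\text{the entries of $\widetilde C$ are independent standard normal variables.}
\end{equation}

In the \emph{functional model}, the parameter is a nonrandom matrix $C_0$ with
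$\sigma_n(C_0)>\sigma_{n+1}(C_0)$, and $V_0$ is spanned by its first $n$ right
singular vectors. Regression \eqref{eq:model} with $\rk A_0=n$ is the case
$C_0=[A_0\ \ A_0X_0]$. A matrix $C_0$ of higher rank describes linear relations
that hold only approximately.

In the \emph{structural model}, the rows of $C_0$ are independent $N(0,\Gamma)$
vectors, independent of the errors, with $\rk\Gamma=n$. The subspace $V_0$ is the
column space of $\Gamma$. The rows of $C$ are then $N(0,\Omega)$ with
$\Omega=I+\Gamma$. The model is called \emph{isotropic} if $\Gamma$ is a multiple
of $P_{V_0}$.

In the \emph{principal component model}, the rows of $C$ are independent
$N(0,\Omega)$ vectors, where $\Omega$ is any positive definite matrix with
$\lambda_n(\Omega)>\lambda_{n+1}(\Omega)$. The subspace $V_0$ is spanned by the
first $n$ eigenvectors of $\Omega$.

\begin{rem}
If the errors have a known nonsingular covariance matrix $\Sigma$, replace $C$ by
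$C\Sigma^{-1/2}$; angles and singular values then refer to the new coordinates.
The TLS estimator does not change when $\Sigma$ is multiplied by a scalar, whereas
our lower bounds allow its competitors to know this scalar. So it is enough to
know $\Sigma$ up to a factor.
\end{rem}

\subsection{Total least squares estimator}
The TLS estimator $\hV$ is the span of the first $n$ right singular vectors of
$C$. Almost surely it is well defined and equals
$\{(a,b):b=\widehat X^\top a\}$ for a unique matrix $\widehat X$. It is compared
with arbitrary estimators $\tV$, that is, measurable functions of $C$ whose values
are $n$-dimensional subspaces. An estimator may also use an independent auxiliary
random variable. It is \emph{equivariant} if $\tV(GCH^\top)=H\tV(C)$ almost
everywhere, for all orthogonal $G$ and $H$. The TLS estimator is equivariant.

\begin{rem}[error-free regressors]
Suppose that $k<n$ regressors, such as a constant, are known exactly and form a
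matrix $F$ of rank $k$. Let the errors of the remaining columns $C'$ satisfy
\eqref{eq:gauss}, and let the columns of $Q$ be an orthonormal basis of the
orthogonal complement to the columns of $F$. Then $Q^\top C'$ follows the
functional model with dimensions $(m-k,n-k,d)$. Its true subspace determines the
coefficients of the noisy regressors, and its TLS estimator gives the mixed LS-TLS
estimator of these coefficients \cite{VHV}. The rest of the data, $F^\top C'$, is
independent of $Q^\top C'$ and has an unrestricted mean. With this mean held
fixed, it acts as an auxiliary random variable. Thus our results on the functional
model apply to the estimation of the reduced subspace.
\end{rem}

\subsection{Loss functions and optimality}
If $V$ corresponds to a coefficient matrix $X$, the sines of its first $r$ angles
with $V_0$ are the singular values of
\begin{equation}\label{eq:sinmatrix}
(I+X_0X_0^\top)^{-1/2}\,(X-X_0)\,(I+X^\top X)^{-1/2}.
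\end{equation}
A \emph{monotone loss} has the form $\ell(V,W)=h(\theta_1,\dots,\theta_r)$, where
$h$ is a bounded Borel function on $[0,\pi/2]^r$, nondecreasing in each argument.
It is \emph{nontrivial} if $h$ is not almost everywhere constant on
\[
\Theta=\{\pi/2>\theta_1>\dots>\theta_r>0\}.
\]
Every unitarily invariant norm of \eqref{eq:sinmatrix} is a nontrivial monotone
loss. So is the indicator of $\{\theta_1>\alpha\}$ for $0<\alpha<\pi/2$. Two
subclasses will be used.

A \emph{multilinear loss} is given by a nondecreasing function $\varphi$ on
$\{0,\dots,n\}$:
\begin{equation}\label{eq:multi}
\ell_\varphi(V,W)=\sum_{I\subset\{1,\dots,n\}}\varphi(|I|)
\prod_{i\in I}\sin^2\theta_i\prod_{i\notin I}\cos^2\theta_i .
\end{equation}
This is the mean of $\varphi$ at a sum of independent Bernoulli variables with
success probabilities $\sin^2\theta_i$. The choice $\varphi(k)=k$ gives the usual
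\emph{chordal loss}
\[
\sum_i\sin^2\theta_i=\tfrac12\|P_V-P_W\|_F^2 .
\]
Other choices give $1-\prod_i\cos^2\theta_i$ and all the elementary symmetric
functions of the squared sines.

A \emph{volume loss} has the form $\psi(1-\prod_i\cos\theta_i)$, with $\psi$
bounded and nondecreasing on $[0,1]$. If $d=1$ or $n=1$, every monotone loss is a
volume loss.

Write $\vartheta$ for the parameter, $C_0$ or $\Omega$, and
$R(\tV,\vartheta)=\E\ell(\tV,V_0)$ for the risk. The \emph{orbit} of $\vartheta$
consists of the matrices $GC_0H^\top$, or $H\Omega H^\top$, with orthogonal $G$
and $H$. Let $\overline R(\tV,\vartheta)$ be the average of the risk over the
orbit, with $G$ and $H$ independent Haar matrices.

\begin{defn}\label{def:opt}
TLS is \emph{optimal at $\vartheta$} if
\begin{equation}\label{eq:opt}
\overline R(\tV,\vartheta)\ge R(\hV,\vartheta)
\qquad\text{for every estimator $\tV$.}
\end{equation}
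It is \emph{uniquely optimal} if, in addition, equality implies $\tV=\hV$ almost
surely.
\end{defn}

The risk of an equivariant estimator is constant on each orbit. Therefore
\eqref{eq:opt} implies that no equivariant estimator has a smaller risk at
$\vartheta$ than TLS. It also implies that
\begin{equation}\label{eq:minimax}
\inf_{\tV}\,\sup_{\vartheta\in\mathcal C}R(\tV,\vartheta)
=\sup_{\vartheta\in\mathcal C}R(\hV,\vartheta)
\end{equation}
for any union $\mathcal C$ of orbits on which TLS is optimal. Here the infimum is
over all estimators, equivariant or not. All the distributions of $C$ are
equivalent to Lebesgue measure, so ``almost surely'' has the same meaning for all
parameters.

\section{Known optimality results}\label{sec:known}

The results of this section are given for comparison and are not used in the
proofs. The closest one, written in our notation and with the intercept removed,
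is the following.

\begin{thm}[Anderson, Stein and Zaman \cite{ASZ}]
Let $n=1$ and $\rk C_0=1$. For the loss $\sin^2\theta_1$, the estimator $\hV$ is
the best equivariant estimator and is admissible.
\end{thm}

Chamberlain \cite{Chamberlain} proved minimaxity in an instrumental variables
model whose canonical form is the case $n=d=1$. For isotropic Gaussian signals,
Besson, Dobigeon and Tourneret \cite{BDT} found the Bayes estimator under the
chordal loss; with the uniform prior it is $\hV$. In these cases the posterior
density of the subspace $V$ depends on the single quantity $\tr(C^\top CP_V)$.
This is no longer so in the functional model with $n\ge2$, or in a structural
model that is not isotropic.

Other results are asymptotic or hold up to constants. Nussbaum \cite{Nussbaum}
obtained an asymptotic minimax bound for a linear functional relationship. For
matrices of rank $n$ with $\sigma_n^2(C_0)\ge\lambda$, Cai and Zhang \cite{CZ}
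bounded the chordal risk of $\hV$ by a constant multiple of
$\min\{n,\,np(m+\lambda)/\lambda^2\}$. They proved a lower bound of the same order
when $n$ is at most a fixed fraction of $m$ and $p$. For principal components,
rates and lower bounds are given by Vu and Lei \cite{VL} and Wahl \cite{Wahl}.

\section{Optimality of the estimator}\label{sec:main}

\subsection{Nonrandom regressors}

\begin{thm}\label{thm:opt}
In the functional model with $m>p$ and a multilinear loss $\ell_\varphi$, TLS is
optimal at every $C_0$. If $\varphi(1)>\varphi(0)$, it is uniquely optimal.
\end{thm}

Define the \emph{gaps} of $C_0$ by $g_i(C_0)=\sigma_i(C_0)-\sigma_{i+1}(C_0)$,
$i=1,\dots,p$, where $\sigma_{p+1}=0$.

\begin{thm}\label{thm:mono}
In the functional model with $m>p$ and a multilinear loss, let
$g_i(C_0')\ge g_i(C_0)$ for all $i$. Then $R(\hV,C_0')\le R(\hV,C_0)$.
\end{thm}

Together the two theorems solve the minimax problem. For $\lambda>0$, let
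$D_\lambda$ be the $m\times p$ matrix whose first $n$ diagonal entries equal
$\sqrt\lambda$ and whose other entries vanish.

\begin{thm}\label{thm:minimax}
Let $m>p$, and let the loss be $\ell_\varphi$. Let $\mathcal C$ be either of the
classes
\[
\{C_0:\ \rk C_0=n,\ \sigma_n^2(C_0)\ge\lambda\},\qquad
\{C_0:\ \sigma_n(C_0)-\sigma_{n+1}(C_0)\ge\sqrt\lambda\}.
\]
Then
\[
\inf_{\tV}\,\sup_{C_0\in\mathcal C}R(\tV,C_0)
=\sup_{C_0\in\mathcal C}R(\hV,C_0)=R(\hV,D_\lambda).
\]
If $\varphi(1)>\varphi(0)$, every minimax estimator equals $\hV$ almost surely.
For the chordal loss,
\begin{equation}\label{eq:value}
\bigl|R(\hV,D_\lambda)-nd\,\eta\bigr|\le c_p\,\eta^{3/2},
\qquad \eta=\frac{m+\lambda}{\lambda^2},
\end{equation}
where $c_p$ depends only on $p$.
\end{thm}

\begin{rem}
In regression \eqref{eq:model}, $\sigma_n^2(C_0)\ge\lambda_{\min}(A_0^\top A_0)$.
Hence, under the assumptions of Theorem~\ref{thm:minimax},
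$\lambda_{\min}(A_0^\top A_0)\ge\lambda$ implies $R(\hV,C_0)\le R(\hV,D_\lambda)$.
Equality holds for $X_0=0$ and $A_0^\top A_0=\lambda I$. This is an exact form,
for Gaussian errors, of the finding of \cite{Shk11,Shk18} that the largest
eigenvalue need not be restricted. Note that $\eta\to0$ if and only if
$\lambda/\sqrt m\to\infty$. Minimaxity is asserted for the rotation-invariant
classes of the theorem, not for the smaller class defined through $A_0$.
\end{rem}

Admissibility holds for a much wider family of losses.

\begin{thm}\label{thm:adm}
Consider regression \eqref{eq:model} with nonrandom regressors, $m\ge n$, and a
nontrivial monotone loss. If $R(\tV,C_0)\le R(\hV,C_0)$ for all $X_0$ and all
$A_0$ of rank $n$, then $\tV=\hV$ almost surely. In particular, TLS is admissible
for every unitarily invariant norm of \eqref{eq:sinmatrix}.
\end{thm}

\subsection{Gaussian regressors and principal components}

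\begin{thm}\label{thm:struct}
Consider the structural model with $m\ge n$.
\begin{enumerate}
\item For every $\Gamma$, TLS is optimal for every volume loss.
\item In the isotropic model, TLS is optimal for every monotone loss, and uniquely
optimal if the loss is nontrivial.
\end{enumerate}
\end{thm}

For one response and any number of regressors, the first part gives
\[
\mathbb P\{\theta_1(\hV,V_0)\le\alpha\}\ge\mathbb P\{\theta_1(\tV,V_0)\le\alpha\}
\]
for every equivariant $\tV$, every $\alpha$ and every $\Gamma$ of rank $n$.

\begin{thm}\label{thm:pca}
In the principal component model with $m\ge n$ and a multilinear loss, $\hV$ is
optimal at every $\Omega$. Thus the sample principal subspace is exactly minimax
over every class of such matrices $\Omega$ that is defined by eigenvalues.
\end{thm}

\section{Sketch of the proofs}\label{sec:sketch}

Theorems~\ref{thm:opt}--\ref{thm:minimax} and \ref{thm:pca} are proved by adding
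the errors gradually, as a matrix Brownian motion. Express $V_0$ in the moving
basis of right singular vectors. Its squared Pl\"ucker coordinates form a
probability vector on $\mathcal J$. Given the paths of the singular values, the
mean of this vector is the distribution of an exclusion process: $n$ particles
start at $K$, and the contents of sites $i$ and $j$ are exchanged at a rate
$c_{ij}(t)$. The reduction of eigenvector dynamics to a particle system is due to
Bourgade and Yau \cite{BY}, and its determinantal version to Benigni
\cite{Benigni}.

The rates decrease as the sites move apart. We deduce that, at all times, shifting
a particle to the right makes a configuration no more probable. For a multilinear
loss this forces the Bayes decision to be the span of the first $n$ singular
vectors. (An ordering of eigenvector moments of a related kind was used for
covariance estimation by Sheena and Takemura \cite{ST}.)

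Next, two systems of singular values are driven by the same noise, as in the usual
comparison of Dyson Brownian motions \cite[Section~4.3]{AGZ}. Wider gaps stay
wider and produce smaller rates. Smaller rates keep the particles closer to $K$.
This last step is a version of the censoring principle of Peres and Winkler
\cite{PW}, and we prove it directly.

Theorems~\ref{thm:adm} and \ref{thm:struct} rest on a separate argument. A
candidate subspace $W$ is moved along the flow $e^{tS}W$, $S=C^\top C$, of the
continuous power method \cite{HM}. The derivative of the posterior loss splits
into terms, each of which is odd under a reflection that depends on the unknown
parameter. The reflection preserves the prior, and the likelihood favors the sign
that lowers the loss. So the posterior loss does not increase along the flow, and
almost every trajectory ends at $\hV$.

\section{Relevant classical results}\label{sec:classical}

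\subsection{Singular vectors of a Brownian matrix}

\begin{thm}[Bru \cite{Bru89,Bru91}]\label{thm:bru}
Let $m>p$, let $D$ be an $m\times p$ diagonal matrix with diagonal
$\sigma_1>\dots>\sigma_p>0$, and let the entries of $Z_t$ be independent standard
Brownian motions. Almost surely, the singular values $s_i(t)$ of $D+Z_t$ are
distinct and positive for all $t\ge0$. Let $O_t=[o_1,\dots,o_p]$ be the continuous
orthogonal matrix of right singular vectors with $O_0=I$. There are independent
standard Brownian motions $\nu_i$ and $\beta_{ij}=\beta_{ji}$, $i<j$, in the
filtration of $Z$, such that
\begin{align}
ds_i&=d\nu_i+F_i(s)\,dt,\qquad
F_i(s)=\frac{m-p}{2s_i}+\sum_{j\ne i}\frac{s_i}{s_i^2-s_j^2},\label{eq:sde}\\
do_j&=\sum_{i\ne j}\operatorname{sign}(i-j)\sqrt{c_{ij}}\;o_i\,d\beta_{ij}
-\frac12\sum_{i\ne j}c_{ij}\,o_j\,dt,\label{eq:vec}
\end{align}
where
\begin{equation}\label{eq:rates}
c_{ij}=\frac{s_i^2+s_j^2}{(s_i^2-s_j^2)^2}
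=\frac1{2(s_i-s_j)^2}+\frac1{2(s_i+s_j)^2}.
\end{equation}
\end{thm}

The equations are usually written for $s_i^2$; It\^o's formula gives
\eqref{eq:sde}. The drift is smooth on the open set $s_1>\dots>s_p>0$, and $s-\nu$
solves an ordinary differential equation. So the path of $s$ is determined by its
initial value and the path of $\nu$.

\begin{thm}[{\cite[Section~4.3]{AGZ}, \cite[Section~2]{BY}}]\label{thm:dyson}
Let $\Delta$ be a $p\times p$ diagonal matrix with strictly decreasing diagonal.
Let $Z_t$ be a symmetric Brownian matrix whose entries on and above the diagonal
are independent, with variances $2t$ and $t$, respectively. The eigenvalues $l_i$
of $\Delta+Z_t$ almost surely never collide and satisfy
$dl_i=\sqrt2\,d\nu_i+\sum_{j\ne i}(l_i-l_j)^{-1}dt$. The eigenvectors satisfy
\eqref{eq:vec} with $c_{ij}=(l_i-l_j)^{-2}$. Here $\nu$ and $\beta$ are
independent Brownian motions as in Theorem~\ref{thm:bru}.
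\end{thm}

\subsection{Angles with a random subspace}\label{ss:angles}
Fix an $n$-dimensional subspace $W$, and let $\mathcal O_W$ be the group of
orthogonal matrices that map $W$ onto itself. Every $n$-dimensional $V$ is spanned
by the vectors
\begin{equation}\label{eq:principal}
\cos\theta_i\,u_i+\sin\theta_i\,v_i\quad(i\le r),\qquad u_i\quad(r<i\le n),
\end{equation}
for suitable orthonormal systems $u_i\in W$ and $v_i\in W^\perp$. Thus the
subspaces with given angles form one orbit of $\mathcal O_W$. The angles are
Lipschitz functions of $P_V$ and $P_W$, because their cosines and sines are
singular values of $P_VP_W$ and $P_V(I-P_W)$. If $V$ is uniformly distributed,
then $(\theta_1,\dots,\theta_r)$ has a density on $\Theta$ that is continuous and
positive there \cite{James}.

\section{Comparison of subsets and subspaces}\label{sec:aux}

For an $n$-dimensional subspace $V$, put $x_J(V)=\det P_V[J,J]$,
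$J\in\mathcal J$. These are the squared maximal minors of an orthonormal basis of
$V$. They sum to one, and $x_K(V)=1$ only for $V=E_K$.

\begin{lem}\label{lem:sign}
Let $\varepsilon$ be a diagonal matrix of independent uniform signs. Then
\[
\E\ell_\varphi(\varepsilon V,W)
=\sum_{I,J\in\mathcal J}x_J(V)\,x_I(W)\,\varphi(|J\setminus I|).
\]
\end{lem}

A \emph{shift} of $J\in\mathcal J$ replaces some $i\in J$ by $i+1\notin J$. A
function on $\mathcal J$ is called \emph{decreasing} if no shift increases it, and
\emph{increasing} if no shift decreases it. Replacing an element of $J$ by any
larger one outside $J$ is a composition of shifts. For symmetric rates
$c_{ij}\ge0$, define
\[
\mathcal Lf(J)=\sum_{i<j}c_{ij}\bigl(f(J^{ij})-f(J)\bigr),\qquad
\langle f,g\rangle=\sum_Jf(J)g(J).
\]
The rates are \emph{ordered} if
\begin{equation}\label{eq:ordered}
c_{ik}\le\min(c_{ij},c_{jk})\qquad\text{whenever } i<j<k .
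\end{equation}
The rates \eqref{eq:rates} are ordered, since $(x+y)/(x-y)^2$ decreases in $x$ and
increases in $y$ for $x>y>0$. So are the rates of Theorem~\ref{thm:dyson}.

\begin{lem}\label{lem:cone}
Let $c_{ij}(t)$ and $c'_{ij}(t)$ be ordered rates, continuous on $[0,1]$, with
operators $\mathcal L_t$ and $\mathcal L'_t$.
\begin{enumerate}
\item If $\dot f_t=\mathcal L_tf_t$ and $f_0$ is decreasing, then every $f_t$ is
decreasing.
\item Let $c'_{ij}(t)\le c_{ij}(t)$ for all $i,j,t$. Let
$\dot\pi_t=\mathcal L_t\pi_t$ and $\dot\pi'_t=\mathcal L'_t\pi'_t$, where both
$\pi_0$ and $\pi'_0$ are the unit mass at $K$. Then
$\langle u,\pi'_1\rangle\le\langle u,\pi_1\rangle$ for every increasing $u$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:flow}
In the setting of Theorem~\ref{thm:bru} or \ref{thm:dyson}, let
$\dot\pi_t=\mathcal L_t\pi_t$, where $\pi_0$ is the unit mass at $K$. Then
\[
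\E\bigl[x_J(O_t^\top E_K)\bigm|\nu\bigr]=\pi_t(J),\qquad 0\le t\le1,
\]
where the condition is the whole path of $\nu$.
\end{lem}

\begin{lem}\label{lem:gaps}
Let $s$ and $s'$ solve \eqref{eq:sde} with the same $\nu$, starting from strictly
decreasing positive vectors. Put $g_i=s_i-s_{i+1}$ and $g'_i=s'_i-s'_{i+1}$, with
$s_{p+1}=s'_{p+1}=0$. If $g'_i(0)\ge g_i(0)$ for all $i$, then almost surely
$g'_i(t)\ge g_i(t)$ for all $i$ and all $t\le1$.
\end{lem}

The last statement is a rearrangement inequality for subspaces.

\begin{prop}\label{prop:rearr}
Let $S$ be a symmetric $p\times p$ matrix with $\lambda_n(S)>\lambda_{n+1}(S)$,
and let $\hV$ be spanned by its first $n$ eigenvectors. Let $M=HM_0H^\top$, where
$H$ is a Haar matrix and $M_0$ is positive semidefinite of rank $n$. Denote the
column space of $M$ by $V$, and put
\[
\Lambda(W)=\E\bigl[\ell(V,W)\,e^{\tr(SM)}\bigr].
\]
Then $\Lambda(W)\ge\Lambda(\hV)$ for all $n$-dimensional $W$ in each of two cases:
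\begin{enumerate}
\item[(a)] $\ell$ is a volume loss;
\item[(b)] $M=\tau P_V$ for a constant $\tau>0$, and $\ell$ is a monotone loss.
\end{enumerate}
In case (b), the inequality is strict for $W\ne\hV$ if the loss is nontrivial.
\end{prop}

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{1. The conditional distribution of the singular vectors.}
Let $\sigma$ be the vector of singular values of $C_0$, let $D=\diag(\sigma)$, and
let $Y=D+\widetilde C$. When $\sigma=0$, we can realize $Y$ as
$U\diag(s)O^\top$, where $s$ is the vector of singular values and $U$, $O$ are
Haar matrices, all three independent. Change the measure by the likelihood ratio
$\exp(\tr(D^\top Y)-\|D\|_F^2/2)$. This gives such a representation for every
$\sigma$. The conditional density of $(U,O)$ given $s$, with respect to Haar
measure, is then proportional to
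\begin{equation}\label{eq:cond}
\exp\tr\bigl(D^\top U\diag(s)\,O^\top\bigr).
\end{equation}
It does not change when the $j$th columns of $U$ and $O$ both change sign. Hence
the conditional distribution of $O^\top E_K$ is invariant under sign changes of
the coordinates.

Let $\pi_{\sigma,s}(J)$ be the mean of $x_J(O^\top E_K)$ under the distribution
\eqref{eq:cond}. It is defined and real analytic for all
$(\sigma,s)\in\R^p\times\R^p$. Suppose that $\sigma$ is strictly decreasing and
positive. Since $Y$ is distributed as $D+Z_1$, Lemma~\ref{lem:flow} gives
\[
\pi_{\sigma,s(1)}=\E[\pi_1\mid s(1)].
\]
The unit mass at $K$ is a decreasing function, so $\pi_1$ is decreasing by
Lemma~\ref{lem:cone}. The vector $s(1)$ has a positive density on
$s_1>\dots>s_p>0$. By continuity,
\begin{equation}\label{eq:decr}
\pi_{\sigma,s}\text{ is decreasing whenever }
\sigma_1\ge\dots\ge\sigma_p\ge0,\quad s_1\ge\dots\ge s_p\ge0 .
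\end{equation}

\emph{2. The average risk.}
Let $G$ and $H$ be Haar matrices, independent of each other and of $(U,s,O)$. The
average risk is the expected loss for the data $C=GYH^\top$ and the true subspace
$HE_K$. The pair $G'=GU$, $H'=HO$ is independent of $(U,s,O)$, and
\[
C=G'\diag(s)H'^\top,\qquad HE_K=H'O^\top E_K,\qquad \hV=H'E_K .
\]
Put $W=H'^\top\tV$. This subspace is determined by $G'$, $H'$, $s$ and the
auxiliary variable. Conditioning on them and using Lemma~\ref{lem:sign}, we obtain
\begin{equation}\label{eq:avrisk}
\overline R(\tV,C_0)=\E\sum_Ix_I(W)\,\rho(I),\qquad
\rho(I)=\sum_J\pi_{\sigma,s}(J)\,\varphi(|J\setminus I|).
\end{equation}
For TLS, $W=E_K$ and the risk is $\E\rho(K)$.

Let $I'$ be the shift of $I$ that replaces $i$ by $i+1$. Sets $J$ containing both
or neither of these indices contribute equally to $\rho(I)$ and $\rho(I')$. Pair
the others by the transposition, writing $J'=J^{i,i+1}$ and $k_J=|J\setminus I|$.
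Then
\[
\rho(I')-\rho(I)=\sum_{J:\ i\in J,\ i+1\notin J}
\bigl(\pi_{\sigma,s}(J)-\pi_{\sigma,s}(J')\bigr)
\bigl(\varphi(k_J+1)-\varphi(k_J)\bigr),
\]
and each term is nonnegative by \eqref{eq:decr}. Every $I\ne K$ is reached from
$K$ by shifts, the first of which leads to $K'=K^{n,n+1}$. Keeping only the term
$J=K$ for this first shift, we get
\begin{equation}\label{eq:strict}
\rho(I)-\rho(K)\ge\bigl(\pi_{\sigma,s}(K)-\pi_{\sigma,s}(K')\bigr)
\bigl(\varphi(1)-\varphi(0)\bigr)\ge0,\qquad I\ne K .
\end{equation}
Now \eqref{eq:opt} follows from \eqref{eq:avrisk}.

\emph{3. Uniqueness.}
Take $s=(t,\dots,t,0,\dots,0)$ with $n$ entries equal to $t>0$. Let $O_K$ consist
of the first $n$ columns of $O$. The exponent in \eqref{eq:cond} is at most
\[
t\sum_{i\le n}\sigma_i(DO_K)\le t\sum_{i\le n}\sigma_i ,
\]
and the last value is attained. At a maximum point, $\sigma_i(DO_K)=\sigma_i$ for
all $i\le n$. Thus $\|DO_K\|_F^2=\sum_{i\le n}\sigma_i^2$, which forces
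$OE_K=E_K$ because $\sigma_n>\sigma_{n+1}$. As $t\to\infty$, the distribution
\eqref{eq:cond} concentrates near the maximum points, so $\pi_{\sigma,s}(K)\to1$.

Consequently, the analytic function
$s\mapsto\pi_{\sigma,s}(K)-\pi_{\sigma,s}(K')$ is not identically zero, and it
vanishes only on a null set. If $\varphi(1)>\varphi(0)$, the lower bound in
\eqref{eq:strict} is almost surely positive. Equality in \eqref{eq:opt} then
requires $x_K(W)=1$, that is, $\tV=\hV$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
By equivariance we may take both matrices diagonal, with true subspace $E_K$. The
risk is continuous in the diagonal entries. After adding a small positive number
to every gap, we may assume that all the gaps are positive.

By \eqref{eq:avrisk} and Lemma~\ref{lem:flow},
\[
R(\hV,C_0)=\E\langle u,\pi_1\rangle,\qquad u(J)=\varphi(|J\setminus K|),
\]
and likewise $R(\hV,C_0')=\E\langle u,\pi'_1\rangle$. The function $u$ is
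increasing. The vectors $\pi_1$ and $\pi_1'$ depend only on the paths of the
singular values, which we may construct from the same $\nu$. Each of the numbers
$|s_i-s_j|$ and $s_i+s_j$ is a combination of the gaps with nonnegative
coefficients. Hence Lemma~\ref{lem:gaps} and \eqref{eq:rates} give
$c'_{ij}(t)\le c_{ij}(t)$. Part 2 of Lemma~\ref{lem:cone} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The only nonzero gap of $D_\lambda$ is $g_n=\sqrt\lambda$. By
Theorem~\ref{thm:mono}, $R(\hV,C_0)\le R(\hV,D_\lambda)$ on both classes. Both
contain the orbit of $D_\lambda$, so
\[
\sup_{C_0\in\mathcal C}R(\tV,C_0)\ge\overline R(\tV,D_\lambda)
\ge R(\hV,D_\lambda)
\]
by Theorem~\ref{thm:opt}, which also gives the uniqueness.

For $C_0=D_\lambda$, write
\[
C^\top C=mI+\lambda P_{E_K}+\Xi,\qquad
\Xi=D_\lambda^\top\widetilde C+\widetilde C^\top D_\lambda
+\widetilde C^\top\widetilde C-mI .
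\]
The entries of $\Xi$ have fourth moments $O((m+\lambda)^2)$. Those in its upper
right $n\times d$ block $\Xi_{12}$ have mean zero and variance $m+\lambda$. For
small $\Xi/\lambda$, the subspace $\hV$ is the graph over $E_K$ of the matrix
$\Xi_{12}^\top/\lambda+O(\|\Xi\|^2/\lambda^2)$. Therefore
\[
\sum_i\sin^2\theta_i=\lambda^{-2}\|\Xi_{12}\|_F^2+O(\lambda^{-3}\|\Xi\|^3).
\]
The left-hand side is bounded, so this relation holds for all $\Xi$, with a
constant depending only on $p$. Taking expectations gives \eqref{eq:value}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Put $S=C^\top C$ and $M=\frac12\Gamma(I+\Gamma)^{-1}$. Then $\Omega^{-1}=I-2M$,
and $M$ is positive semidefinite with column space $V_0$. On one orbit, the
density of $C$ is $\kappa\,e^{-\tr S/2}e^{\tr(SM)}$ with a constant $\kappa$.
Hence
\[
\overline R(\tV,\Omega)=\kappa\int e^{-\tr S/2}\,\Lambda\bigl(\tV(C)\bigr)\,dC,
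\]
averaged over the auxiliary variable if there is one. Here $\Lambda$ is the
function of Proposition~\ref{prop:rearr} for the matrix $S$. Since $m\ge n$, we
have $\lambda_n(S)>\lambda_{n+1}(S)$ for almost every $C$. The two parts of the
theorem follow from cases (a) and (b) of the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
Choose $V_0$ uniformly, and then draw the rows of $C_0$ independently from
$N(0,P_{V_0})$. Almost surely $C_0=[A_0\ \ A_0X_0]$ for some $X_0$ and some $A_0$
of rank $n$. Integrate the assumed inequality with respect to this distribution.
We get $\overline R(\tV,\Omega)\le R(\hV,\Omega)$ in the isotropic structural
model with $\Gamma=P_{V_0}$. Part 2 of Theorem~\ref{thm:struct} gives $\tV=\hV$
almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Take $\Omega$ diagonal with nonincreasing diagonal, and put $\Delta=-\Omega^{-1}$,
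whose diagonal is also nonincreasing. Represent a standard Gaussian matrix as
$Y=U\diag(s)O^\top$, as in the proof of Theorem~\ref{thm:opt}. Let $l_j=s_j^2$,
with $l_j=0$ for $m<j\le p$. Change the measure so that the rows of $Y$ become
$N(0,\Omega)$. The conditional density of $O$ given $l$ is then proportional to
\begin{equation}\label{eq:hciz}
\exp\bigl(\tfrac12\tr(\Delta\,O\diag(l)\,O^\top)\bigr).
\end{equation}

The symmetric matrix $\Delta+Z_1$ of Theorem~\ref{thm:dyson} has density
proportional to $\exp(-\|\cdot-\Delta\|_F^2/4)$. So its eigenvectors, taken with
random signs, have the same conditional density \eqref{eq:hciz} given the
eigenvalues $l$. By Lemmas~\ref{lem:cone} and \ref{lem:flow}, the mean of
$x_J(O^\top E_K)$ under \eqref{eq:hciz} is decreasing in $J$ if the diagonal of
$\Delta$ is strictly decreasing, for almost every ordered $l$. By continuity, this
holds for all nonincreasing $l$ and all $\Delta$ with nonincreasing diagonal.

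The rows of $GYH^\top$ are independent $N(0,H\Omega H^\top)$ vectors. Therefore
step 2 of the proof of Theorem~\ref{thm:opt} applies without change.
\end{proof}

\subsection{Proofs of auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
The loss is symmetric in the $n$ squared cosines and affine in each of them. So it
is a linear combination of their elementary symmetric functions $e_k(V,W)$,
$0\le k\le n$. By the Cauchy--Binet formula,
\[
e_k(V,W)=\sum_{|L|=|L'|=k}\det P_V[L,L']\,\det P_W[L',L].
\]
When $V$ is replaced by $\varepsilon V$, the terms with $L\ne L'$ have mean zero,
and the others do not change.

Let the columns of $Q$ be an orthonormal basis of $V$, and let
$T=\diag(t_1,\dots,t_p)$. Then
\[
\det(I+TP_V)=\det\bigl(Q^\top(I+T)Q\bigr)=\sum_Jx_J(V)\prod_{j\in J}(1+t_j).
\]
Comparing coefficients gives $\det P_V[L,L]=\sum_{J\supset L}x_J(V)$, and
similarly for $W$. Thus
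\[
\E e_k(\varepsilon V,W)=\sum_{I,J}x_J(V)x_I(W)\binom{|I\cap J|}{k}
=\sum_{I,J}x_J(V)x_I(W)\,e_k(E_J,E_I).
\]
By linearity, the same identity holds for $\ell_\varphi$. Finally,
$\ell_\varphi(E_J,E_I)=\varphi(|J\setminus I|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
\emph{1.} Let $f$ be decreasing, let $J'$ be the shift of $J$ that replaces $i$ by
$i+1$, and put $\delta=f(J)-f(J')\ge0$. Split $\mathcal Lf(J)-\mathcal Lf(J')$
into the contributions of the pairs of sites.

The pair $\{i,i+1\}$ contributes $-2c_{i,i+1}\delta$. A pair $\{k,l\}$ disjoint
from it contributes at least $-c_{kl}\delta$, because $(J')^{kl}$ is a shift of
$J^{kl}$. For $k\ne i,i+1$, take the pairs $\{k,i\}$ and $\{k,i+1\}$ together.

If $k\notin J$, put $L=J^{ik}=(J')^{i+1,k}$. The contribution is
\[
(c_{ik}-c_{i+1,k})\bigl(f(L)-f(J)\bigr)-c_{i+1,k}\,\delta .
\]
By \eqref{eq:ordered} and the monotonicity of $f$, both factors of the product are
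nonnegative for $k<i$, and both are nonpositive for $k>i+1$.

If $k\in J$, put $L=J^{k,i+1}=(J')^{ki}$. The contribution is
\[
(c_{i+1,k}-c_{ik})\bigl(f(L)-f(J)\bigr)-c_{ik}\,\delta .
\]
Now both factors are nonpositive for $k<i$, and both are nonnegative for $k>i+1$.

Altogether, $\mathcal Lf(J)-\mathcal Lf(J')\ge-2\delta\sum_{k<l}c_{kl}$. Hence
$f+\epsilon\mathcal Lf$ is decreasing if $0\le2\epsilon\sum_{k<l}c_{kl}\le1$.
Euler approximations to $\dot f_t=\mathcal L_tf_t$ with a small step are therefore
decreasing, and so is their limit.

\emph{2.} Solve $\dot u_t=-\mathcal L'_tu_t$ backwards from $u_1=u$. Part 1,
applied to $-u_{1-t}$, shows that every $u_t$ is increasing. The operators are
symmetric, so $\langle u_t,\pi'_t\rangle$ is constant and
\[
\frac d{dt}\langle u_t,\pi_t\rangle
=-\frac12\sum_{i<j}(c_{ij}-c'_{ij})\sum_J
\bigl(u_t(J^{ij})-u_t(J)\bigr)\bigl(\pi_t(J^{ij})-\pi_t(J)\bigr).
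\]
One of the sets $J$, $J^{ij}$ is obtained from the other by shifts. Since $u_t$ is
increasing and $\pi_t$ is decreasing, the derivative is nonnegative. Thus
$\langle u,\pi_1\rangle\ge\langle u_0,\pi_0\rangle=\langle u,\pi'_1\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
We have $x_J(O^\top E_K)=\xi_J^2$, where $\xi_J=\det O[K,J]$. Let $\partial_{ij}$
denote differentiation along the rotation of columns $i$ and $j$ of $O$. By
\eqref{eq:vec} and It\^o's formula, a smooth function $\Phi(O_t)$ has drift
$\frac12\sum_{i<j}c_{ij}\partial_{ij}^2\Phi$. Its martingale part is a sum of
integrals of $\pm\sqrt{c_{ij}}\,\partial_{ij}\Phi$ with respect to $\beta_{ij}$.

If $J$ contains both or neither of $i$ and $j$, the rotation does not change
$\xi_J$. Otherwise, rotation through an angle $\alpha$ turns $\xi_J$ into
$\xi_J\cos\alpha\pm\xi_{J^{ij}}\sin\alpha$. In both cases,
\[
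\tfrac12\partial_{ij}^2\,\xi_J^2=\xi_{J^{ij}}^2-\xi_J^2 .
\]
So the vector $x_t=(\xi_J^2(O_t))_J$ satisfies
$x_t=\pi_0+\int_0^t\mathcal L_vx_v\,dv+N_t$, where $N$ is a stochastic integral
with respect to $\beta$.

Enlarge the filtration by revealing the whole path of $\nu$ at time zero. As
$(\nu,\beta)$ is a standard Brownian motion in the original filtration, $\beta$
remains one in the enlarged filtration. The integrands are continuous, so the
integrals do not change. On $[0,1]$ the integrands are bounded by a constant
multiple of $\max_{i,j,t}\sqrt{c_{ij}(t)}$, which is finite and determined by
$\nu$. Restricting to the events where this maximum is at most a given number, we
get $\E[N_t\mid\nu]=0$. The operators $\mathcal L_t$ are also determined by $\nu$.
Hence $\E[x_t\mid\nu]$ solves the same linear equation as $\pi_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Let $\Psi_i(g)$ be the drift of $g_i$, regarded as a function of
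$g\in(0,\infty)^p$. From \eqref{eq:sde}, for $i<p$,
\[
\Psi_i=\frac1{g_i}-\frac{g_i}2\biggl[\frac{m-p}{s_is_{i+1}}
+\sum_{j\ne i,i+1}\Bigl(\frac1{|s_i-s_j|\,|s_{i+1}-s_j|}
+\frac1{(s_i+s_j)(s_{i+1}+s_j)}\Bigr)\biggr],
\]
and
\[
\Psi_p=\frac{m-p}{2g_p}-\sum_{j<p}\frac{g_p}{(s_j-s_p)(s_j+s_p)} .
\]
Every denominator is nondecreasing in the gaps. So $\Psi_i$ is nondecreasing in
$g_k$ for each $k\ne i$.

The noise cancels in $g-g'$, and $\frac d{dt}(g_i-g'_i)=\Psi_i(g)-\Psi_i(g')$. On
$[0,1]$ both paths stay in a compact box in $(0,\infty)^p$, where $\Psi$ is
Lipschitz. Let $g\vee g'$ be the coordinatewise maximum. When $g_i>g'_i$,
\[
\Psi_i(g)\le\Psi_i(g\vee g')\le\Psi_i(g')+L\sum_k(g_k-g'_k)^+
\]
with a finite $L$ depending on the box. The absolutely continuous function
$y=\sum_k(g_k-g'_k)^+$ therefore satisfies $y(0)=0$ and $\dot y\le pLy$ almost
everywhere. By Gronwall's inequality, $y=0$.
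\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rearr}]
In steps 1--3, assume that the function $\psi$ in case (a), or $h$ in case (b), is
smooth.

\emph{1. The derivative along the flow.}
Put $W_t=e^{tS}W$. Its projector $P$ satisfies $\dot P=(I-P)SP+PS(I-P)$. We show
that $\Lambda(W_t)$ is nonincreasing. Since $W$ is arbitrary, it is enough to
consider the derivative at $t=0$.

Write $S$ and $M$ in blocks with respect to $W\oplus W^\perp$, and use the vectors
\eqref{eq:principal}. Almost surely $(\theta_1,\dots,\theta_r)\in\Theta$. For
$i\le r$, the number $\cos^2\theta_i$ is then a simple eigenvalue of the
compression of $P$ to $V$, with eigenvector $\cos\theta_i\,u_i+\sin\theta_i\,v_i$.
Its derivative is $2\cos\theta_i\sin\theta_i\,u_i^\top Sv_i$, whence
\begin{equation}\label{eq:dtheta}
\dot\theta_i=-u_i^\top Sv_i .
\end{equation}

Let $0<\mu_1<\mu_2<\cdots$ be the distinct eigenvalues of $M_{11}$, let $\Pi_j$ be
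the corresponding spectral projectors, and put
\[
y_j=\tr(M_{21}\Pi_jS_{12}).
\]
Terms whose index exceeds the number of distinct eigenvalues are taken to be zero.
We claim that
\begin{equation}\label{eq:dloss}
\frac d{dt}\,\ell(V,W_t)\Big|_{t=0}=-\sum_j\alpha_jy_j ,
\end{equation}
where the coefficients $\alpha_j$ are nonnegative and do not change when $M$ is
conjugated by an element of $\mathcal O_W$.

In case (a), $V$ is the graph over $W$ of $M_{21}M_{11}^{-1}$, because $M$ has
rank $n$. By \eqref{eq:principal},
$M_{21}M_{11}^{-1}=\sum_{i\le r}\tan\theta_i\,v_iu_i^\top$. Hence
\[
\sum_{i\le r}\tan\theta_i\;u_i^\top Sv_i=\tr(M_{21}M_{11}^{-1}S_{12})
=\sum_jy_j/\mu_j .
\]
Together with \eqref{eq:dtheta}, this gives \eqref{eq:dloss} with
\[
\alpha_j=\mu_j^{-1}\,\psi'\Bigl(1-\prod_i\cos\theta_i\Bigr)\prod_i\cos\theta_i .
\]
The products $\alpha_jy_j$ are bounded, since $|y_j|/\mu_j\le n\|S\|\tan\theta_1$.

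In case (b), $\Pi_j=u_ju_j^\top$ and
$y_j=\tau\cos\theta_j\sin\theta_j\,u_j^\top Sv_j$ for $j\le r$. So
\eqref{eq:dloss} holds with
\[
\alpha_j=\frac{\partial_jh(\theta)}{\tau\cos\theta_j\sin\theta_j}\quad(j\le r),
\qquad \alpha_j=0\quad(j>r),
\]
and again the products $\alpha_jy_j$ are bounded. The angles are Lipschitz
functions of $t$, so we may differentiate $\Lambda$ under the expectation.

\emph{2. Reflections.}
Extend $\Pi_j$ by zero on $W^\perp$, and define
\[
T_j(M)=(I-2\Pi_j)\,M\,(I-2\Pi_j).
\]
The reflection $I-2\Pi_j$ depends on $M$ and belongs to $\mathcal O_W$. Moreover,
$T_j(QMQ^\top)=Q\,T_j(M)\,Q^\top$ for $Q\in\mathcal O_W$. Take $Q$ uniform on
$\mathcal O_W$ and independent of $M$. Given $M$, the product $Q(I-2\Pi_j)$ is
uniform too. Hence, in distribution,
\[
T_j(M)\overset d=T_j(QMQ^\top)=Q\,T_j(M)\,Q^\top\overset d=QMQ^\top\overset d=M .
\]

The map $T_j$ leaves $M_{11}$, $M_{22}$ and $\alpha_j$ unchanged, and it reverses
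the sign of $\Pi_jM_{12}$. Thus it replaces $y_j$ by $-y_j$ and $\tr(SM)$ by
$\tr(SM)-4y_j$. Averaging over $M$ and $T_j(M)$ in the $j$th term, we obtain
\begin{equation}\label{eq:descent}
\frac d{dt}\Lambda(W_t)\Big|_{t=0}
=-\frac12\sum_j\E\Bigl[\alpha_j\,y_j\bigl(1-e^{-4y_j}\bigr)e^{\tr(SM)}\Bigr]\le0 .
\end{equation}

\emph{3. The end of the flow.}
If $W\cap\hV^\perp=\{0\}$, then $W_t\to\hV$ as $t\to\infty$, because
$\lambda_n(S)>\lambda_{n+1}(S)$. So $\Lambda(W)\ge\Lambda(\hV)$ on a dense set of
subspaces, and by continuity for all of them.

\emph{4. Losses that are not smooth.}
Extend $h$ to $\R^r$ by projecting each argument onto $[0,\pi/2]$, and convolve it
with a standard nonnegative mollifier. The resulting functions $h_\epsilon$ are
smooth, nondecreasing and uniformly bounded, and they converge to $h$ almost
everywhere. Treat $\psi$ in the same way. The angles have a density, and so does
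the product of their cosines. Hence the corresponding functions $\Lambda_\epsilon$
converge to $\Lambda$ at every $W$. This proves the inequality in general.

\emph{5. Strict inequality in case (b).}
Let the loss be nontrivial. Since $\Theta$ is connected, there is an open box
$\mathcal B$, with closure in $\Theta$, on which $h$ is not almost everywhere
constant. The partial derivatives of $h_\epsilon$ are nonnegative, so the
Poincar\'e inequality in $L^1(\mathcal B)$ gives
\begin{equation}\label{eq:poincare}
\liminf_{\epsilon\to0}\int_{\mathcal B}\sum_j\partial_jh_\epsilon(\theta)\,d\theta>0 .
\end{equation}

First suppose that $W$ is not invariant under $S$. Then no $W_t$ is invariant.
Conditioning on the angles in \eqref{eq:descent}, we can write
\[
-\frac d{dt}\Lambda_\epsilon(W_t)
=\sum_{j\le r}\int_\Theta\partial_jh_\epsilon(\theta)\,q_j(t,\theta)\,d\theta .
\]
Here $q_j$ is the density of the angles multiplied by the average of
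\[
\frac{y_j(1-e^{-4y_j})\,e^{\tr(SM)}}{2\tau\cos\theta_j\sin\theta_j}
\]
over the subspaces $V$ that form the angles $\theta$ with $W_t$. It does not
depend on $\epsilon$ and is continuous in $(t,\theta)$. It is positive, because
$u_j$ and $v_j$ range over all unit vectors of $W_t$ and $W_t^\perp$, and
$u_j^\top Sv_j$ is not identically zero. So $q_j$ is bounded away from zero on
$[0,1]\times\mathcal B$. By \eqref{eq:poincare},
$\Lambda(W)>\Lambda(W_1)\ge\Lambda(\hV)$.

Now let $W\ne\hV$ be invariant under $S$. There are unit eigenvectors $e\in W$ and
$e'\in W^\perp$ such that $e'$ has the strictly larger eigenvalue. Let $W'$ be
spanned by $W\cap e^\perp$ and $e+e'$. This subspace is not invariant, and
$e^{tS}W'\to W$ as $t\to-\infty$. Hence
$\Lambda_\epsilon(W)\ge\Lambda_\epsilon(W')$ for every $\epsilon$. In the limit,
$\Lambda(W)\ge\Lambda(W')>\Lambda(\hV)$.
\end{proof}

\section{Conclusion}

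With Gaussian errors, nonrandom regressors, $m>n+d$ and a multilinear loss, no
estimator has a smaller average risk than TLS on any orbit, even if it is told the
singular values of the true data matrix. Under a lower bound on the $n$th singular
value of a matrix of rank $n$, the hardest case is the one where all nonzero
singular values equal this bound. Admissibility holds for all nontrivial monotone
losses. For Gaussian regressors, optimality extends to volume losses, and in the
isotropic model to all monotone losses.

Optimality at every parameter is not proved here for all monotone losses. In
particular, it remains open for the spectral norm of \eqref{eq:sinmatrix} when
$n,d\ge2$, both in the functional model and in structural models that are not
isotropic. The proofs use the normality of the errors throughout, and
Theorems~\ref{thm:opt}--\ref{thm:minimax} do not cover $m\le n+d$.

\end{document}
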